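# Feature Learning Dynamics of Deep ResNets via Gaussian Isometries: A Counterexample and a Short Proof of the Corrected Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Wu and Gao state that a ResNet trained under depth-$\mu$P converges, as width and then depth tend to infinity, to a forward–backward system called Neural Feature Dynamics (NFD). ***That theorem is false as stated.*** In an example satisfying its hypotheses, the output after one SGD step tends to $\eta_c(1+T/2)e^T$, whereas NFD gives $\eta_c e^T$. We restore the two missing response terms and give a short proof of the corrected theorem. The same proof shows that the original NFD is the limit of the network with decoupled backward weights. Both results hold for every iteration, data sequence and time horizon under the original Lipschitz conditions. We do not assume that a solution exists or that any covariance is nondegenerate, and we do not invoke the Tensor Program Master Theorem.

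## 1 Introduction

Scaling the residual branches of a depth-$L$ network by $1/\sqrt L$ keeps training stable as the network deepens (Bordelon et al., 2024; Yang et al., 2024). The limiting dynamics are hard to identify because backpropagation reuses the forward weights. Theorem 1 of Yao, Wu & Gao (2025), hereafter YWG, asserts that this reuse leaves no trace at infinite depth, so that the *gradient independence assumption* (GIA) holds throughout training. The heuristic derivation of Bordelon et al. (2024) predicts instead that it survives through response functions.

We show that the response terms survive. The printed theorem therefore has no proof, and we prove its corrected form. Our contributions are the following.

- **A counterexample.** An exact one-step computation refutes Theorem 1 and Corollary 1 of YWG.
- **The corrected theorem, under fewer assumptions.** We prove existence, uniqueness and convergence for NFD with response terms. For decoupled backward weights, we obtain the original NFD.
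- **A short proof.** We represent the noise by two fixed linear isometries. This removes the Cholesky factors, Schur complements and eigenvalue bounds of the original argument. One chaining inequality controls all anticipating integrals. One contraction lemma replaces the separate arguments for initialization, moments, uniqueness and discretization.

## 2 Preliminaries

**ResNets and SGD.** We use the network of YWG,
$$f=\tfrac1n\boldsymbol v^\top\boldsymbol h_L,\qquad \boldsymbol h_\ell=\boldsymbol h_{\ell-1}+\sqrt{\tau/n}\,\boldsymbol W_\ell\,\phi(\boldsymbol h_{\ell-1}),\qquad \boldsymbol h_0=\boldsymbol U\boldsymbol x/\sqrt d,\qquad \tau=T/L .$$
All parameters start as independent standard Gaussians. They are trained by SGD with learning rate $\eta_c n$ on a fixed sequence $(\boldsymbol x^k,y^k)$. Randomly sampled data are handled by conditioning on them. Superscripts $i,k$ denote iterations.

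On $\mathbb R^n$ we use the inner product $\langle a,b\rangle=a^\top b/n$ and its norm $\|\cdot\|$. Put
$$\chi_k=\eta_c\mathcal L'(f^k,y^k),\qquad \kappa_{ik}=\boldsymbol x^{i\top}\boldsymbol x^k/d,\qquad A_\ell=\sqrt{\tau/n}\,\boldsymbol W_\ell\ \text{ at initialization}.$$
Summing the SGD updates gives $f^k=\langle g_L^k,h_L^k\rangle$, where
$$
\begin{aligned}
h_0^k&=\boldsymbol U\boldsymbol x^k/\sqrt d-\sum_{i<k}\chi_i\kappa_{ik}g_0^i,&
h_\ell^k&=h_{\ell-1}^k+(A_\ell-\tau K_\ell^k)\,\phi(h_{\ell-1}^k),\\
g_L^k&=\boldsymbol v-\sum_{i<k}\chi_ih_L^i,&
g_{\ell-1}^k&=g_\ell^k+\phi'(h_{\ell-1}^k)\odot(\tilde A_\ell-\tau K_\ell^{k*})\,g_\ell^k,
\end{aligned}\tag{1}
$$
and $K_\ell^kX=\sum_{i<k}\chi_i\langle\phi(h_{\ell-1}^i),X\rangle g_\ell^i$.

A parameter $\rho$ distinguishes two networks. In the *standard* network ($\rho=1$), $\tilde A_\ell=A_\ell^\top$. In the *decoupled* network ($\rho=0$), $\tilde A_\ell$ is an independent copy of $A_\ell^\top$.

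**Assumption 1.** *The functions $\phi$, $\phi'$ and $\mathcal L'(\cdot,y)$ are Lipschitz.*

**The original NFD.** In integral form, Definition 1 of YWG reads
$$
h_t^k=h_0^k+w_t^k-\int_0^tK_s^k\phi(h_s^k)\,ds,\qquad
g_t^k=g_T^k+\int_t^T\phi'(h_s^k)\big(d\tilde w_s^k-K_s^{k*}g_s^k\,ds\big),\tag{2}
$$
with
$$
\begin{gathered}
h_0^k=u^\top\boldsymbol x^k/\sqrt d-\sum_{i<k}\chi_i\kappa_{ik}g_0^i,\qquad g_T^k=v-\sum_{i<k}\chi_ih_T^i,\\
K_t^kX=\sum_{i<k}\chi_i\,\mathbb E[\phi(h_t^i)X]\,g_t^i,\qquad \chi_k=\eta_c\mathcal L'(\mathring f^k,y^k),\qquad \mathring f^k=\mathbb E[g_T^kh_T^k].
\end{gathered}\tag{3}
$$
Here $u\sim\mathcal N(0,\mathrm{Id}_d)$, $v\sim\mathcal N(0,1)$, $w$ and $\tilde w$ are independent. The Brownian motions $w$ and $\tilde w$ have covariance rates $\Sigma_t^{ik}=\mathbb E[\phi(h_t^i)\phi(h_t^k)]$ and $\Theta_t^{ik}=\mathbb E[g_t^ig_t^k]$.

**The original claim.** YWG assume Assumption 1 and the existence of a *nondegenerate* solution of (2)–(3). Nondegeneracy means that, for each $k$, the matrices $(\Sigma_t^{ij})_{i,j\le k}$ and $(\Theta_t^{ij})_{i,j\le k}$ are positive definite uniformly in $t$. Their Theorem 1 concludes that the standard network satisfies $\lim_L\lim_nf^k=\mathring f^k$ almost surely.

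## 3 Failure of Gradient Independence at Infinite Depth

One step of training a linear network separates the two sides of the claim.

**Proposition 1.** *Let $\phi=\mathrm{id}$, $d=1$, $\boldsymbol x^k=y^k=1$ and $\mathcal L(f,y)=\log(1+e^{-yf})$, with any $T,\eta_c>0$. Then Assumption 1 holds and (2)–(3) has a nondegenerate solution. However, $\mathring f^1=\eta_ce^T$, while the standard network satisfies*
$$\lim_{L\to\infty}\lim_{n\to\infty}f^1=\eta_c\,(1+T/2)\,e^T\quad\text{a.s.}$$

The proof is in Appendix B. The error in YWG lies in their Proposition 8, which gives weight reuse a contribution of order $\tau^2$ per layer. Its derivation expands $h_{\ell-1}^1$ by one layer and keeps the occurrence of $A_\ell^\top g_\ell^0$ inside $g_{\ell-1}^0$.

The skip connections also carry that vector into $g_{\ell-2}^0,\dots,g_0^0$, all of which enter $h_{\ell-1}^1$. Counting these occurrences gives a contribution of order $\tau$ per layer, which ***does not vanish*** when summed over $L$ layers.

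## 4 Feature Learning Dynamics with Weight Reuse

### 4.1 The Infinite-Width Network

Let $H=L^2(\Omega)$ be separable and put $\mathcal H=L^2([0,T];H)$. Let $I,J:\mathcal H\to H$ be linear isometries onto spaces of centered jointly Gaussian variables, with $u,v,I,J$ independent. To construct them, let $\Omega$ be generated by countably many independent standard Gaussians. Then map an orthonormal basis of $\mathcal H$ to two disjoint subfamilies not used for $u,v$. Our results hold for every choice of $(\Omega,u,v,I,J)$ with these properties.

Write $t_\ell=\ell\tau$ and $\Delta_\ell=(t_{\ell-1},t_\ell]$. Define operators on $H$ by
$$I_\ell X=I(1_{\Delta_\ell}X),\qquad J_\ell X=J(1_{\Delta_\ell}X).$$

**Proposition 2.** *Fix $L$ and suppose Assumption 1 holds. Run (1) in $H$, with the substitutions*
$$\boldsymbol U\to u^\top,\qquad \boldsymbol v\to v,\qquad A_\ell\to I_\ell+\rho J_\ell^*,\qquad \tilde A_\ell\to J_\ell+\rho I_\ell^*.\tag{4}$$
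*As $n\to\infty$, the network output $f^k$ converges a.s. to the output of this recursion.*

The proof is in Appendix C. All depths now live on one probability space, and the noise depends *linearly* on the quantity that drives it. This is why no covariance needs to be factored.

### 4.2 The Corrected Limit

For $Y\in\mathcal H$, put $w_t(Y)=I(1_{[0,t]}Y)$ and $\tilde w_t(Y)=J(1_{[0,t]}Y)$. These are Brownian motions with variance rate $\|Y_t\|_2^2$, and we take continuous versions.

For a process $X$, let $X^{[L]}$ be the step process equal to $X_{t_{\ell-1}}$ on $\Delta_\ell$. The integral of a step process against $\tilde w(Y)$ is the usual finite sum, with no adaptedness required. In general, $\int X\,d\tilde w(Y)$ is the limit in probability of $\int X^{[L]}d\tilde w(Y)$. We read (2) in the same way. To integrate over $[t,T]$, replace $Y$ by $1_{[t,T]}Y$.

Define $R_LX,\tilde R_LX\in\mathcal H$ by
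$$\langle R_LX,Y\rangle_{\mathcal H}=\sum_\ell\mathbb E\big[X_{t_{\ell-1}}J(1_{\Delta_\ell}Y)\big],\qquad
\langle\tilde R_LX,Y\rangle_{\mathcal H}=\sum_\ell\mathbb E\big[X_{t_\ell}I(1_{\Delta_\ell}Y)\big].\tag{5}$$
Their integrals over $\Delta_\ell$ are $J_\ell^*X_{t_{\ell-1}}$ and $I_\ell^*X_{t_\ell}$, the adjoint terms in (4). The *responses* $RX$ and $\tilde RX$ are their limits in $\mathcal H$, when these exist.

**Definition 1** ($\mathrm{NFD}_\rho$). *A solution consists of processes $h^k,g^k\in\mathcal H$ satisfying (3) and, for every $t$,*
$$h_t^k=h_0^k+w_t(\phi(h^k))+\int_0^t\big(\rho R\phi(h^k)-K^k\phi(h^k)\big)_s\,ds,\tag{6}$$
$$g_t^k=g_T^k+\int_t^T\phi'(h_s^k)\Big(d\tilde w_s(g^k)+\big(\rho\tilde Rg^k-K^{k*}g^k\big)_s\,ds\Big).\tag{7}$$
*The integrals and responses that appear are required to exist.*

**Theorem 1.** *Suppose Assumption 1 holds and $\rho\in\{0,1\}$. Then $\mathrm{NFD}_\rho$ has a unique solution, and it is mean-square continuous. For every $k$, the corresponding network satisfies*
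$$\lim_{L\to\infty}\lim_{n\to\infty}f^k=\mathbb E[g_T^kh_T^k]\quad\text{a.s.}$$

**Corollary 1.** *Under Assumption 1, the original system (2)–(3) has a square-integrable solution. For any such solution, the decoupled network satisfies $\lim_L\lim_nf^k=\mathring f^k$ a.s.*

Appendices D and E contain the proofs.

As a check, take $\rho=1$ in the example of Proposition 1 and put $\gamma=\eta_c/2$. The responses vanish at iteration $0$, and $J^*g_s^0=1_{[s,T]}g^0$. Equation (6) is then solved with $(Rh^1)_t=c(t)g_t^0$, where
$$c(t)=\gamma+\int_0^t\big(c(s)+\gamma e^s\big)\,ds,\qquad\text{so}\qquad c(t)=\gamma(1+t)e^t.$$
The output is $c(T)+\gamma e^T=\eta_c(1+T/2)e^T$, which matches the direct computation for the network.

## 5 Conclusions

The original NFD describes training with decoupled backward weights. Standard backpropagation adds two response drifts, which can change the output after a single step. One argument yields both limits under Lipschitz conditions alone. Like the original statement, ours takes width before depth and asserts no rate.

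## A Standard Mathematical Results

Beyond elementary probability and Banach's fixed point theorem, we use three facts.

**Operator norm** (Davidson & Szarek, 2001, Theorem II.13). An $n\times n$ standard Gaussian matrix satisfies $\mathbb P(\|\boldsymbol W\|_{\rm op}>3\sqrt n)\le e^{-n/2}$. Hence $\|A_\ell\|_{\rm op}$ and $\|\tilde A_\ell\|_{\rm op}$ are a.s. bounded in $n$.

**Dudley's inequality** (van der Vaart & Wellner, 1996, Corollary 2.2.5). Let $(G_x)$ be a countable centered Gaussian family with $\|G_x\|_2\le\delta$ and $L^2$ covering numbers $N(\varepsilon)$. For $1\le p<\infty$,
$$\big\|\sup_x|G_x|\big\|_p\le C_p\Big(\delta+\int_0^{2\delta}\sqrt{\log N(\varepsilon)}\,d\varepsilon\Big).$$

**Entropy of monotone functions** (ibid., Theorem 2.7.5). For any probability measure $\mu$, the monotone functions $\mathbb R\to[0,1]$ have $L^2(\mu)$ covering numbers at most $e^{C/\varepsilon}$, with $C$ universal.

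## B The Counterexample: Proof of Proposition 1

The logistic loss has a Lipschitz derivative that never vanishes. Put $\gamma=-\eta_c\mathcal L'(0,1)=\eta_c/2$.

**The network.** Fix $L$ and let $B_\ell=\mathrm{Id}+A_\ell$. Since $d=1$, $\boldsymbol U$ is a vector. Call $\langle M\boldsymbol U,\boldsymbol v\rangle$ *mixed* if $M$ is a fixed product of matrices $B_\ell$ and $B_\ell^\top$. Such a quantity equals $n^{-1/2}\|M\boldsymbol U\|$ times a standard Gaussian, so it tends to zero a.s. In particular, $f^0\to0$ and $\chi_0\to-\gamma$.

The matrix $A_\ell$ is independent of $h_{\ell-1}^0$ and of $g_\ell^0$. By induction over the layers, a.s.,
$$\|h_\ell^0\|^2\to(1+\tau)^\ell,\qquad \|g_\ell^0\|^2\to(1+\tau)^{L-\ell}.$$
By (1),
$$f^1=\big\langle\boldsymbol v-\chi_0h_L^0,\ (B_L-\tau K_L^1)\cdots(B_1-\tau K_1^1)(\boldsymbol U-\chi_0g_0^0)\big\rangle,\qquad K_\ell^1=\chi_0\,g_\ell^0\langle h_{\ell-1}^0,\cdot\rangle .$$
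Expand in powers of $\chi_0$. The constant term is mixed. Every term of degree at least two has a mixed factor $\langle h_a^0,B_a\cdots B_{b+1}g_b^0\rangle$ with $a\ge b$, and its other factors are bounded. Only the linear term survives:
$$f^1=-\chi_0\Big(\|h_L^0\|^2+\|g_0^0\|^2+\tau\sum_{\ell=1}^L\|g_\ell^0\|^2\|h_{\ell-1}^0\|^2\Big)+o(1)\ \longrightarrow\ \gamma\big(2(1+\tau)^L+T(1+\tau)^{L-1}\big).$$
As $L\to\infty$, this tends to $\gamma(2+T)e^T$.

**The original NFD.** In (2), $h^0$ is a function of $(u,w)$ and $g^0$ is a function of $(v,\tilde w)$. They are centered and independent, so $\mathring f^0=0$ and $\chi_0=-\gamma$. Also $\mathbb E[vg_t^0]=1$. With $m(t)=\mathbb E[h_t^0h_t^1]$,
$$h_t^1=u+\gamma g_0^0+w_t^1+\gamma\int_0^tm(s)g_s^0\,ds,\qquad g_T^1=v+\gamma h_T^0.$$
Pairing the first equation with $h_t^0=u+w_t^0$ gives $m(t)=1+\int_0^tm$, so $m(t)=e^t$. Pairing it with $v$ gives $\mathbb E[vh_T^1]=\gamma e^T$. Hence $\mathring f^1=2\gamma e^T$.

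**Nondegeneracy.** Theorem 1 with $\rho=0$, whose proof does not use this appendix, provides a mean-square continuous solution of (2)–(3). It satisfies
$$
\begin{aligned}
h_t^k&=u+I(1_{[0,t]}h^k)-\sum_{i<k}\chi_i\Big(g_0^i+\int_0^t\Sigma_s^{ik}g_s^i\,ds\Big),\\
g_t^k&=v+J(1_{[t,T]}g^k)-\sum_{i<k}\chi_i\Big(h_T^i+\int_t^T\Theta_s^{ik}h_s^i\,ds\Big).
\end{aligned}
$$
We show by induction on $k$ that $(h_t^i)_{i\le k}$ and $(g_t^i)_{i\le k}$ are each linearly independent for every $t$. For $k=0$, both variances are at least $1$.

Assume the statement for $k$. Let $Y_s\ne0$ be the component of $g_s^k$ orthogonal to $g_s^0,\dots,g_s^{k-1}$, and put $Z=J(1_{[0,\varepsilon]}Y)$. This variable is orthogonal to $u$, to $v$, to the range of $I$, and to every $J(1_{[t,T]}g^i)$ with $i<k$. By the equations, it is orthogonal to all $g_t^i$ with $i<k$ and all $h_t^i$ with $i\le k$.

It follows that $\mathbb E[Zg_s^k]=\int_{s\wedge\varepsilon}^\varepsilon\|Y_r\|_2^2\,dr$. Therefore
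$$\mathbb E[Zh_t^{k+1}]=-\chi_k\|Z\|_2^2\,(1+O(\varepsilon))\ne0$$
for small $\varepsilon$. Thus $h_t^{k+1}$ lies outside the span of its predecessors.

The equations are symmetric under $(h,u,I,t)\leftrightarrow(g,v,J,T-t)$, so the same holds for $g_t^{k+1}$. Continuity on $[0,T]$ makes positive definiteness uniform in $t$. $\square$

## C Width Convergence: Proof of Proposition 2

Say that a finite list of vectors in $\mathbb R^n$ *tracks* a list in $H$ if, a.s., the empirical law of its coordinates converges to the joint law of the second list, weakly and with second moments. Inner products then converge. Write $o(1)$ for a vector whose norm tends to zero a.s. Two entries tracking the same variable differ by $o(1)$. Tracking is preserved by:

- adding $o(1)$ to an entry;
- appending a linear combination whose coefficients converge a.s. to constants;
- appending a continuous coordinatewise function of linear growth, such as $\phi(a)$ or $\phi'(a)\odot b$.

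Only matrix products need an argument. In this appendix we divide $A_\ell,\tilde A_\ell,I_\ell,J_\ell$ by $\sqrt\tau$.

**The induction.** We reveal the matrices through queries. At a given stage, layer $\ell$ has queries $a_i,b_j$ with answers $A_\ell a_i,\tilde A_\ell b_j$. Each query is a function of $\boldsymbol U,\boldsymbol v$ and earlier answers. Let $\mathcal F$ be generated by $\boldsymbol U,\boldsymbol v$ and all answers so far. We maintain three properties along the operations in (1).

1. Each computed vector is within $o(1)$ of an $\mathcal F$-measurable proxy.
2. The computed vectors, queries and answers jointly track counterparts in $H$ that obey (4). In each layer, the counterparts $X_i$ of the $a_i$ are orthonormal, and so are the counterparts $Y_j$ of the $b_j$.
3. All counterparts are measurable for the $\sigma$-field $\mathcal G$ generated by $u,v$ and the variables $I_\ell X_i,J_\ell Y_j$ of all layers.

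Initially the list consists of $\boldsymbol v$ and the columns of $\boldsymbol U$, and the properties hold by the law of large numbers. Operations without matrices preserve them, since we can apply the same operation to the proxies.

**A product at finite width.** Consider $A_\ell a$, where $a$ tracks $X$. Products with $\tilde A_\ell$ are symmetric. By the operator norm bound, we may replace $a$ by its proxy. Subtract $\sum_i\mathbb E[XX_i]a_i$, whose image is already known. If the remainder tracks zero, its image is $o(1)$ and no query is needed. Otherwise, after rescaling, we may assume that $X$ is a unit vector orthogonal to the $X_i$. We then query $a$.

Let $P$ project onto the span of the $a_i$. Let $Q$ project onto the span of the $b_j$ if $\rho=1$, and put $Q=0$ if $\rho=0$. Each query reveals an orthogonal component of a Gaussian matrix, selected using the past, and leaves the complementary component Gaussian. So, on an enlarged space,
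$$(1-Q)A_\ell(1-P)a=\|(1-P)a\|\,(1-Q)\zeta,$$
where $\zeta$ is a standard Gaussian vector independent of $\mathcal F$.

The Gram matrices of the queries tend to the identity, so $Pa=o(1)$. Also $Q\zeta=o(1)$, since $Q$ has bounded rank. Hence
$$A_\ell a=\zeta+\rho\sum_j\langle\tilde A_\ell b_j,a\rangle\,b_j+o(1).\tag{8}$$
Jointly with the earlier list, $\zeta$ tracks an independent standard Gaussian. To see this, apply Hoeffding's inequality given $\mathcal F$ to a countable convergence-determining family of bounded continuous functions of $\zeta$ and the proxies. Then use Borel–Cantelli and $\|\zeta\|\to1$.

**The same product in $H$.** The standard Gaussian $I_\ell X$ is orthogonal to the Gaussian generators of $\mathcal G$, and so is independent of $\mathcal G$. We take it as the counterpart of $\zeta$. This independence also gives $\mathbb E[(I_\ell^*Y_j)X]=0$, so the coefficients in (8) tend to $\mathbb E[(J_\ell Y_j)X]$.

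If $Y$ is orthogonal to all $Y_j$, then $J_\ell Y$ is independent of $\mathcal G$, so $\mathbb E[(J_\ell Y)X]=0$. Therefore
$$\sum_j\mathbb E[(J_\ell Y_j)X]\,Y_j=J_\ell^*X.$$
Thus (8) tracks $(I_\ell+\rho J_\ell^*)X$, which is measurable for the enlarged $\mathcal G$. This completes the induction. $\square$

## D Anticipating Stochastic Sums

For $k\ge1$, the feature $h_t^k$ depends on the whole backward noise, so Itô's isometry does not apply to (7). However, that dependence enters only through a process of bounded variation. The next lemma uses this to replace the isometry. Constants never depend on the partition or the depth.

**Lemma 1.** *Let $\|Y\|_{\mathcal H}=1$. Suppose $X=F_j(a_j)$ on the $j$-th interval of a finite deterministic partition of $[0,T]$. Here the $F_j:\mathbb R^2\to\mathbb R$ are $\sigma(I)$-measurable and $\Lambda$-Lipschitz, and the $a_j$ are arbitrary random vectors. Put*
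$$V=|a_1|+\sum_j|a_{j+1}-a_j|,\qquad D^2=\int_0^TX_t^2\,\|Y_t\|_2^2\,dt .$$
*Then, for $(r,s)=(1,2)$ and for $(r,s)=(2,12)$,*
$$\Big\|\int X\,d\tilde w(Y)\Big\|_r\le C_\Lambda\Big(\|D\|_s+\sqrt{\|V\|_2\|D\|_s}\Big).$$

*Proof.* Condition on $I$. The increments $\xi_j$ of $\tilde w(Y)$ are independent centered Gaussians, and their variances form a probability vector $\mu$.

Let $Z(\beta,\delta)$ be the supremum of $|\sum_jF_j(b_j)\xi_j|$ over rational sequences $b$ whose values of $V$ and $D$ are less than $\beta$ and $\delta$. An empty supremum is zero. Each coordinate of such a sequence is a difference of two monotone sequences in $[0,\beta]$. The vectors $(F_j(b_j))_j$ therefore have $L^2(\mu)$ covering numbers at most $e^{C\beta/\varepsilon}$. Dudley's inequality gives
$$\|Z(\beta,\delta)\|_{10}\le C\big(\delta+\sqrt{\beta\delta}\big).$$

Fix $\beta>\|V\|_2$ and $\delta>\|D\|_s$, and put
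$$Z=\sum_{i,m\ge0}2^{-3i/5-6m/5}Z(2^i\beta,2^m\delta).$$
Summing geometric series gives $\|Z\|_{10}\le C(\delta+\sqrt{\beta\delta})$. At each sample point, choose the least $i,m$ with $V<2^i\beta$ and $D<2^m\delta$. By density of the rationals,
$$\Big|\sum_jF_j(a_j)\xi_j\Big|\le CZ\,(1+V/\beta)^{3/5}(1+D/\delta)^{6/5}.$$
Apply Hölder's inequality with $\frac1r=\frac1{10}+\frac3{10}+\frac6{5s}$. Finally let $\beta\downarrow\|V\|_2$ and $\delta\downarrow\|D\|_s$. $\square$

A *path* is a process given with a decomposition
$$h_t=h_0+w_t(p)+\int_0^tq_s\,ds,\qquad \|h\|_*:=\|h_0\|_2+\|p\|_{\mathcal H}+\int_0^T\|q_s\|_2\,ds<\infty .$$
Paths are mean-square continuous, and $\sup_t\|h_t\|_2\le\|h\|_*$.

We also need an elementary estimate. Let $z=w(Y')$ with $\|Y'\|_{\mathcal H}\le1$, and let $\nu\ge0$ be integrable. On a cell $\Delta$ of the depth-$M$ grid, $\|z_t-z_t^{[M]}\|_2\le\|1_\Delta Y'\|_{\mathcal H}$. Summing over the cells gives
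$$\int_0^T\|z_t-z_t^{[M]}\|_2^2\,\nu(t)\,dt\le\max_\Delta\int_\Delta\nu\ \xrightarrow[M\to\infty]{}\ 0.\tag{9}$$

**Lemma 2.** *For paths $h,z$ and $Y\in\mathcal H$,*
$$
\begin{aligned}
\text{(a)}\quad&\Big\|\int\phi(h^{[L]})\,d\tilde w(Y)\Big\|_1\le C(1+\|h\|_*)\|Y\|_{\mathcal H},\\
\text{(b)}\quad&\Big\|\int\phi'(h^{[L]})\,d\tilde w(Y)\Big\|_2\le C(1+\|h\|_*)\|Y\|_{\mathcal H},\\
\text{(c)}\quad&\Big\|\int z^{[M]}\phi'(h^{[L]})\,d\tilde w(Y)\Big\|_1\le C(1+\|h\|_*)\|z\|_*\|Y\|_{\mathcal H}.
\end{aligned}
$$
*As $L\to\infty$, the sums in (a) and (b) converge in the displayed norms, uniformly over $\|Y\|_{\mathcal H}\le1$. For fixed $Y$ and $z=w(Y')$, the sum in (c) converges in $L^1$ as $L,M\to\infty$, uniformly over $\|Y'\|_{\mathcal H}\le1$. These convergences hold, with the same limits, if $h$ is replaced by paths $h^{(L)}$ with $\|h^{(L)}-h\|_*\to0$.*

*Proof.* Normalize $\|Y\|_{\mathcal H}=1$. In Lemma 1, put the Brownian part of $h$ into $F_j$ and the rest into $a_j$. Then $\|V\|_2\le\|h\|_*$. For (a), use $\|D\|_2\le\sup_t\|X_t\|_2$. For (b), $D$ is bounded because $\phi'$ is.

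For (c), write $z=w(p)+b$ with $b_t=z_0+\int_0^tq$. For the first part, divide the integrand by the $\sigma(I)$-measurable variable $\sup_t|w_t(p)|$ and argue as for (b). Cauchy–Schwarz and Doob's inequality then supply the factor $2\|p\|_{\mathcal H}$. For the second part, let $\bar s$ be the first point of the depth-$M$ grid at or after $s$. Then
$$\int b^{[M]}\phi'(h^{[L]})\,d\tilde w(Y)=z_0\int\phi'(h^{[L]})\,d\tilde w(Y)+\int_0^Tq_s\Big(\int_{\bar s}^T\phi'(h^{[L]})\,d\tilde w(Y)\Big)ds,$$
and Cauchy–Schwarz with (b) gives the bound.

For convergence, put $\bar h=(h^{(L)})^{[L]}$ and compare it with $h^{[L']}$. We have $\sup_t\|\bar h_t-h_t^{[L']}\|_2\to0$ as $L,L'\to\infty$. On a common refinement of the grids, apply Lemma 1 to each of
$$\phi(\bar h)-\phi(h^{[L']}),\qquad \phi'(\bar h)-\phi'(h^{[L']}),\qquad \frac{z^{[M]}\phi'(\bar h)-z^{[M']}\phi'(h^{[L']})}{1+\sup_t|z_t|}.$$
The two coordinates of $a_j$ hold the two bounded-variation parts, so $\|V\|_2$ stays bounded.

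In each case $\|D\|_2\to0$ with the stated uniformity. In the third case this uses (9) with $\nu(t)=\|Y_t\|_2^2$. In the last two cases $D$ is bounded, so $\|D\|_{12}\to0$ as well. The three integrals thus tend to zero in $L^1$, $L^2$ and $L^2$ respectively. Since $\|1+\sup_t|z_t|\|_2\le3$, removing the denominator leaves convergence in $L^1$.

Taking $h^{(L)}=h$ shows that the sums are Cauchy. A general sequence $h^{(L)}$ then has the same limits. $\square$

The same comparison shows that sampling $h$ at other points of the cells gives the same limit in (b). The meaning of the integrals in (2) and (7) therefore does not depend on our choice of left endpoints.

## E Depth Convergence: Proofs of Theorem 1 and Corollary 1

Let $\mathcal E=\mathcal H\times L^1([0,T];H)$. For $\theta=(p,q)\in\mathcal E$, put
$$\|\theta\|_{s,t}=\|1_{[s,t]}p\|_{\mathcal H}+\int_s^t\|q_r\|_2\,dr .$$

**Lemma 3.** *Let maps $\Gamma_L:\mathcal E\to\mathcal E$ converge pointwise to $\Gamma$. Suppose that, for all $L$ and $s<t$,*
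$$\|\Gamma_L\theta\|_{s,t}\le C\sqrt{t-s}\,(1+\|\theta\|_{0,t}),\qquad
\|\Gamma_L\theta-\Gamma_L\theta'\|_{s,t}\le C_B\sqrt{t-s}\,\|\theta-\theta'\|_{0,t},$$
*where the second bound holds on each bounded set $B$. Then $\Gamma_L$ and $\Gamma$ have unique fixed points $\theta_L$ and $\theta$, and $\theta_L\to\theta$. By time reversal, the same holds with $\|\cdot\|_{s,T}$ in place of $\|\cdot\|_{0,t}$.*

*Proof.* The bounds pass to $\Gamma$. Consider the equivalent norms
$$|\theta|_m=\sum_{j=1}^m2^{-j}\|\theta\|_{(j-1)T/m,\,jT/m},\qquad\text{which satisfy}\qquad \sum_{j=1}^m2^{-j}\|\theta\|_{0,jT/m}\le2|\theta|_m .$$
The first bound gives $|\Gamma_L\theta|_m\le C\sqrt{T/m}\,(1+2|\theta|_m)$. For large $m$, every closed $|\cdot|_m$-ball $B$ about zero of radius at least $1$ is therefore invariant under all the maps.

By the second bound, all the maps are $\frac12$-contractions of $B$ in $|\cdot|_{m'}$ for large $m'$. Banach's theorem gives fixed points, which are unique because the radius is arbitrary. Finally, $|\theta_L-\theta|_{m'}\le2|\Gamma_L\theta-\Gamma\theta|_{m'}\to0$. $\square$

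*Proof of Theorem 1.* Mark the recursion of Proposition 2 by a superscript $(L)$. We prove by induction on $k$ that iteration $k$ of $\mathrm{NFD}_\rho$ has a unique solution, that it is mean-square continuous, and that
$$\max_\ell\big(\|h_\ell^{k,(L)}-h_{t_\ell}^k\|_2+\|g_\ell^{k,(L)}-g_{t_\ell}^k\|_2\big)\to0.\tag{10}$$
Together with Proposition 2, this gives the theorem.

Assume the statement for all earlier iterations, which is vacuous for $k=0$, and drop the index $k$. The earlier coefficients $\chi_i^{(L)}$ converge. Hence the two boundary values, denoted $h_0^{(L)}$ and $g_T^{(L)}$, converge in $H$ to those in (3). Setting $K_t^{(L)}=K_\ell^{(L)}$ on $\Delta_\ell$, we also have $\sup_t\|K_t^{(L)}-K_t\|_{\rm op}\to0$.

**Forward pass.** For $\theta=(p,q)$, let $h$ be the path $h_0^{(L)}+w(p)+\int_0^\cdot q$, and define
$$\Gamma_L\theta=\Big(\phi(h^{[L]}),\ \rho R_L\phi(h)-K^{(L)}\phi(h^{[L]})\Big).$$
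At a fixed point, the grid values of $h$ satisfy the forward recursion (1) with the substitutions (4).

On $[0,t]$, $\Gamma_L\theta$ depends only on $1_{[0,t]}\theta$, so we may truncate $\theta$ when checking the bounds of Lemma 3. The terms without $R_L$ satisfy both bounds because $\phi$ is Lipschitz. For the response, (5) and Lemma 2(a) give
$$\|R_L\phi(h)\|_{\mathcal H}\le C(1+\|h\|_*).$$
For a second path $h'$ and $z=h-h'$, write $\phi(h)-\phi(h')=\int_0^1z\,\phi'(h'+\lambda z)\,d\lambda$. Lemma 2(c) gives
$$\|R_L\phi(h)-R_L\phi(h')\|_{\mathcal H}\le C(1+\|h\|_*+\|h'\|_*)\,\|h-h'\|_* .$$
Passing from these $\mathcal H$ norms to $L^1([s,t];H)$ supplies the factor $\sqrt{t-s}$.

The convergence in Lemma 2(a) is uniform in $Y$, so $R_L\phi(h)$ converges in $\mathcal H$. Thus
$$\Gamma_L\theta\to\Gamma\theta=\big(\phi(h),\ \rho R\phi(h)-K\phi(h)\big),$$
where the path on the right starts from $h_0$. Fixed points of $\Gamma$ correspond exactly to solutions of (6). Lemma 3 gives a unique solution $h$. It also shows that the paths $h^{(L)}$ of the discrete fixed points satisfy $\|h^{(L)}-h\|_*\to0$.

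**Backward pass.** Put $\psi^{(L)}=\phi'((h^{(L)})^{[L]})$ and $\psi=\phi'(h)$. For $\theta=(p,q)$, define
$$g_t^{(L)}=g_T^{(L)}+\int_t^T\psi_s^{(L)}\big(d\tilde w_s(p)+q_s\,ds\big).$$
Define $g$ in the same way from $g_T$ and $\psi$. Let $\check g$ equal $g_{t_\ell}^{(L)}$ on $\Delta_\ell$, and set
$$\tilde\Gamma_L\theta=\big(\check g,\ \rho\tilde R_Lg^{(L)}-K^{(L)*}\check g\big).$$
At a fixed point, the grid values of $g^{(L)}$ satisfy the backward recursion (1) with (4).

Lemma 2(b) gives
$$\|g_t^{(L)}-g_s^{(L)}\|_2\le C\|\theta\|_{s,t}.\tag{11}$$
For $z=w(Y)$, summation by parts in (5) gives, on any grid,
$$\langle\tilde R_Mg^{(L)},Y\rangle_{\mathcal H}=\mathbb E[g_T^{(L)}z_T]+\mathbb E\int z^{[M]}\psi^{(L)}\,d\tilde w(p)+\mathbb E\int_0^Tz_s^{[M]}\psi_s^{(L)}q_s\,ds.\tag{12}$$
By Lemma 2(c), it follows that
$$\|\tilde R_Mg^{(L)}\|_{\mathcal H}\le\|g_T^{(L)}\|_2+C\|\theta\|_{0,T}.\tag{13}$$
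The map $\tilde\Gamma_L$ is affine, with linear part obtained by setting $g_T^{(L)}=0$. On $[s,T]$ it depends only on $1_{[s,T]}\theta$. So (11) and (13) give both time-reversed bounds of Lemma 3.

It remains to check pointwise convergence. Fix $\theta$. Dominated convergence gives
$$\int_0^T\|(\psi_s^{(L)}-\psi_s)q_s\|_2\,ds\to0.\tag{14}$$
Together with Lemma 2(b), this yields $\sup_t\|g_t^{(L)}-g_t\|_2\to0$. By (11), $g$ is mean-square continuous.

Each term of (12) converges as $L,M\to\infty$, uniformly over $\|Y\|_{\mathcal H}\le1$. For the first term this follows from $g_T^{(L)}\to g_T$. For the second it is Lemma 2(c). For the third, use (14), Cauchy–Schwarz, and (9) with $\nu(s)=\|q_s\|_2$.

Hence $\tilde R_Mg^{(L)}$ has a joint limit in $\mathcal H$. Letting $L\to\infty$ first shows that $\tilde Rg$ exists and equals this limit. Therefore
$$\tilde\Gamma_L\theta\to\big(g,\ \rho\tilde Rg-K^*g\big).$$
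Fixed points of this limiting map correspond exactly to solutions of (7). Lemma 3 gives a unique fixed point $\theta$, with $\theta_L\to\theta$. Applying (11) to $\theta_L-\theta$ proves the backward half of (10) and completes the induction. $\square$

*Proof of Corollary 1.* For $\rho=0$, the processes $w^k=w(\phi(h^k))$ and $\tilde w^k=\tilde w(g^k)$ have the independence and covariances required in (2). This proves existence.

Conversely, take any square-integrable solution of (2)–(3). Restrict to a countably generated $\sigma$-field carrying it and its noise, and adjoin countably many independent Gaussians. The assignments
$$1_{[0,t]}\phi(h^k)\mapsto w_t^k,\qquad 1_{[0,t]}g^k\mapsto\tilde w_t^k$$
preserve inner products. Extend them to isometries $I,J$ on $\mathcal H$, using disjoint families of the new Gaussians on the orthogonal complements. The given solution now solves $\mathrm{NFD}_0$, and Theorem 1 identifies its output with the limit of the decoupled network. $\square$

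## F Related Work

**Infinite-depth training dynamics.** The model and the system (2)–(3) are due to YWG. The retitled version of their paper also asserts that weight reuse becomes negligible with depth. Bordelon et al. (2024) predicted response terms at infinite depth using dynamical mean-field theory. Our $\mathrm{NFD}_1$ has the structure they predicted, with the responses defined by duality instead of differentiation.

**Linear networks.** Yang et al. (2024) derive the depth limit of linear ResNets and keep the correlation terms. Zhang & Hayou (2026) prove that width and depth limits commute for such networks. Their one-step formula, for $T=1$ with only the residual weights trained, agrees with the term $\gamma Te^T$ in Appendix B. The network side of our counterexample is thus essentially known. We add the comparison with NFD and the verification of its hypotheses.

**Width limits.** Proposition 2 is an operator form of the Tensor Program limit of Yang & Hu (2021). Its proof uses the Gaussian conditioning method of Bolthausen (2014) and Bayati & Montanari (2011). Yang & Littwin (2023) treat a limiting weight matrix and its transpose as adjoint bounded operators. Chaintron, Chizat & Maass (2026) use Gaussian isometries, with response terms arising from their adjoints, for the ODE limit under $1/L$ branch scaling.

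**Analytic tools.** Defining an anticipating integral by substituting a random parameter into a nonanticipating one is classical; see Russo & Vallois (2006). Lemma 1 combines that idea with chaining and dyadic peeling from empirical process theory. Lemma 3 is a variant of Bielecki's weighted-norm argument.

**Summary.** The presence of response terms was predicted in general and established for linear networks. We know of no earlier proof of the corresponding width-then-depth limit for nonlinear activations under Assumption 1.
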